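# Logical Characterizations of GNNs with Mean and Attention Beyond MSO

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what graph neural networks (GNNs) can count when they aggregate by averaging, consist of continuous functions, and classify by a threshold. For mean aggregation, Schönherr and Lutz characterized these networks relative to MSO, a logic that cannot speak about ratios. We characterize them relative to MSO with arbitrary numerical predicates on numbers of successors. The answer is *separated modal logic*, in which ratios may be taken only over mutually exclusive closed conditions that cover all successors. The same logic characterizes GNNs with softmax attention, or any other continuous messages, of any depth and width. For Presburger predicates, ReLU networks with mean aggregation and rational weights already attain this power. Whether a given formula of ratio modal logic is expressible can be decided in exponential time. For recurrent networks, we obtain an absolute characterization: they express exactly the countable disjunctions of positive ratio formulas, and rational ReLU networks express exactly the recursively enumerable ones.

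## 1 Introduction

Many widely used graph neural networks (GNNs) update a vertex by averaging over its neighbors, either uniformly or with attention weights (Veličković et al. 2018; Brody, Alon, and Yahav 2022). An average reports proportions. It is therefore natural to ask which statements about proportions a single such network can decide on graphs of all sizes.

For sum aggregation, counting power has been studied in depth. Barceló et al. (2020) identified graded modal logic (GML) as the first-order part of GNNs. Benedikt et al. (2024) and Nunn et al. (2024) went beyond first-order logic and showed that sum aggregation supports arbitrarily nested linear constraints.

For mean aggregation, Schönherr and Lutz (2025) introduced ratio modal logic (RML), where $\Diamond^{>r}\varphi$ says that more than a fraction $r$ of the successors satisfy $\varphi$. RML captures these GNNs on graphs of bounded size. Without a size bound, they showed that continuous networks with threshold classification express exactly alternation-free modal logic (AFML), relative to monadic second-order logic (MSO).

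Relativizing to MSO removes all statements about proportions, however. Beyond MSO, they found that these networks can compare the frequencies of two labels but cannot express $\Diamond^{>1/2}\Diamond^{>1/2}P$. They asked for characterizations without a background logic.

Our first result determines the expressible part of every logic that counts successors. As background logic we take $\mathrm{MSO}^\#$, the extension of MSO by *all* predicates on numbers of successors, including noncomputable ones. The expressible properties are exactly those of a new logic, *separated modal logic* (SML). Within RML, this amounts to AFML plus one construct:
$$\Box(\vartheta_1\vee\vartheta_2)\wedge\Diamond^{\ge r}\vartheta_1,\qquad\text{where }\vartheta_1\wedge\vartheta_2\text{ is unsatisfiable.}$$
Intuitively, a continuous network can count votes only if a gap separates the two camps and every voter is in one of them.

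The upper bound holds for arbitrary continuous messages that depend on both ends of an edge. Consequently, attention adds no $\mathrm{MSO}^\#$-definable property to plain mean aggregation, although it does add other properties. The proof also yields an algorithm that decides whether any continuous averaging network expresses a given RML formula.

Our second result removes the background logic for recurrent networks. These express exactly the countable disjunctions of positive RML formulas with strict thresholds, denoted $\omega\text{-RML}^+$. Table 1 gives an overview.

| Networks | Relative to | Expressive power | Attained by mean aggregation with |
|---|---|---|---|
| constant depth | MSO | AFML$^\dagger$ | ReLU, rational weights |
| constant depth | RML | separated RML | ReLU, rational weights |
| constant depth | Presburger MSO | linear SML | ReLU, rational weights |
| constant depth | $\mathrm{MSO}^\#$ | SML | continuous functions |
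| recurrent | (absolute) | $\omega\text{-RML}^+$ | ReLU, real weights |

*Table 1: Results for continuous GNNs with mean or attention (Theorems 1 and 5). For mean, $\dagger$ is due to Schönherr and Lutz (2025).*

**Related Work.** Kuusisto and Lutz (2026) survey the area. From Schönherr and Lutz (2025) we take the encoding of truth values as zero and positive numbers. Their convexity argument against $\Diamond^{>1/2}\Diamond^{>1/2}P$ is the precursor of Lemma 2. Our treatment of attention in that lemma resembles arguments on adaptive linear measurements in information-based complexity (Novak 1996).

Sälzer, Bergsträßer, and Lin (2026) express polynomial counting constraints using global means, on suitably marked or restricted graphs. Grohe and Rosenbluth (2024) study messages that depend on both ends of an edge. Ahvonen et al. (2025) characterize graph transformers relative to first-order logic and with floats. Böker et al. (2023) view GNNs as continuous functions of iterated measures.

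Our recurrent model follows Ahvonen et al. (2024), who obtain countable disjunctions of GML for unrestricted functions. Rosenbluth and Grohe (2025) study recurrent ReLU networks with sum aggregation that are given the graph size. Our recurrent construction uses the stack encoding of Siegelmann and Sontag (1994, 1995).

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$, and let $\Delta_m$ be the set of probability vectors in $\mathbb R^m$. For $p\in\mathbb R^m$ and $J\subseteq[m]$, put $p(J)=\sum_{i\in J}p_i$. We write $\overline X$ for the topological closure of $X$. All measures have finite support.

**Graph Neural Networks.** Fix a finite nonempty set $\Pi$ of labels. Graphs are finite and directed, and each vertex carries a subset of $\Pi$. The set of successors of $v$ is $\mathcal N(v)$. A *property* is an isomorphism-closed class of pointed graphs $(G,v)$. Trees are finite and pointed at their root, and we identify a child with its subtree. The unraveling $\mathrm{Unr}^k(G,v)$ is the tree of all paths of length at most $k$ from $v$.

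An *averaging GNN* (Avg-GNN) with $L$ layers starts from the vector $x_v^0$ that lists the labels of $v$ as bits, padded with zeros. It computes
$$x_v^\ell=\mathrm{COM}^\ell\Big(x_v^{\ell-1},\ \frac1{|\mathcal N(v)|}\sum_{u\in\mathcal N(v)}\mathrm{MSG}^\ell(x_v^{\ell-1},x_u^{\ell-1})\Big),$$
where $\mathrm{COM}^\ell$ and $\mathrm{MSG}^\ell$ are arbitrary continuous maps between Euclidean spaces. The empty mean is $0$. The network accepts by a threshold test, either $(x_v^L)_i\ge c$ or $(x_v^L)_i>c$.

A $\mathrm{Mean}^{c,t}$-GNN is an Avg-GNN with $\mathrm{MSG}^\ell(x,y)=y$. It is *simple* if every $\mathrm{COM}^\ell$ is an affine map followed by componentwise $\mathrm{ReLU}(x)=\max(0,x)$. A simple network is *rational* if all its parameters are.

By continuity, the values of each layer are bounded across all graphs. Hence Avg-GNNs include softmax attention with any continuous score $s(x,y)$. Indeed, one averages $e^{s(x,y)}y$ and $e^{s(x,y)}$, and divides the first result by the maximum of the second and a positive lower bound for $e^{s}$.

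In a *weighted tree*, the edges leaving each inner vertex have positive real weights with sum $1$. Means and fractions then refer to these weights. Ordinary trees have uniform weights. Rational weights can be simulated by duplicating subtrees.

**Modal Logic.** RML has labels, Boolean connectives, and operators $\Diamond^{\ge r}$ and $\Diamond^{>r}$ for rational $r\in[0,1]$. They compare the fraction of successors that satisfy their argument with $r$. At a leaf, the former is true and the latter false. We write $\Diamond$ for $\Diamond^{>0}$ and $\Box$ for $\Diamond^{\ge1}$. For $a\subseteq\Pi$, let $\chi_a$ be the conjunction of literals that describes $a$.

*Counting modal logic* (CML) has labels, Boolean connectives, and a modality $Q(\varphi_1,\dots,\varphi_m)$ for every $m$ and every $Q\subseteq\mathbb N^m$. It holds if $(n_1,\dots,n_m)\in Q$, where $n_i$ successors satisfy $\varphi_i$. GML is the fragment with the predicates $n_1\ge c$.

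Similarly, $\mathrm{MSO}^\#$ extends MSO by all atoms
$$\big(|\mathcal N(x)\cap X_1|,\dots,|\mathcal N(x)\cap X_m|\big)\in Q.$$
Restricting $Q$ to Presburger-definable sets gives PMSO (Seidl, Schwentick, and Muscholl 2003). Clearly $\mathrm{RML}\subseteq\mathrm{PMSO}$ and $\mathrm{CML}\subseteq\mathrm{MSO}^\#$.

**Definition 1.** *Closed SML formulas* are given by
$$\varphi::=P\mid\neg P\mid\Box\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\nabla_K(\varphi_1,\dots,\varphi_m).$$
Here $K\subseteq\Delta_m$ is closed, and $\varphi_1,\dots,\varphi_m$ are *exclusive*: no weighted tree satisfies two of them. The formula $\nabla_K(\varphi_1,\dots,\varphi_m)$ holds at $v$ if

- $v$ has a successor,
- every successor satisfies some $\varphi_i$, and
- the vector of the $m$ fractions is in $K$.

SML consists of the closed formulas and their negations. A formula is *linear* if every $K$ in it is a finite union of rational polytopes.

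For linear formulas, exclusiveness is just pairwise unsatisfiability on graphs, which is decidable (Demri and Lugiez 2010). To see this, fix the truth values of all subformulas in a weighted tree. They constrain the weights by a Boolean combination of rational linear inequalities, so the weights can be made rational.

*Separated RML* (SRML) consists of the following closed formulas and their negations:
$$\vartheta::=P\mid\neg P\mid\Diamond\top\mid\vartheta\wedge\vartheta\mid\vartheta\vee\vartheta\mid\Box\vartheta\mid\Box(\vartheta_1\vee\vartheta_2)\wedge\Diamond^{\ge r}\vartheta_1,$$
where $\vartheta_1\wedge\vartheta_2$ is unsatisfiable. Omitting the last clause gives AFML. SRML is contained in linear SML. For instance, the last clause is $\Box\bot\vee\nabla_K(\vartheta_1,\vartheta_2)$ with $K=\{p\in\Delta_2:p_1\ge r\}$.

**Notions of Expressive Power.** All results are uniform: one classifier must be correct on all graphs. We identify each formalism with the class of properties that it expresses. Avg-GNNs and modal formulas do not distinguish $(G,v)$ from $\mathrm{Unr}^k(G,v)$ once $k$ is at least their number of layers or modal depth. It thus suffices to compare them on trees.

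## 3 Constant-Depth Setting

The characterizations of this section are collected in the following theorem.

**Theorem 1.**

1. $\text{Avg-GNN}\cap\mathrm{MSO}^\#=\mathrm{SML}\subseteq\mathrm{Mean}^{c,t}\text{-GNN}$.
2. $\text{Avg-GNN}\cap\mathrm{PMSO}=\text{linear SML}\subseteq\text{rational simple }\mathrm{Mean}^{c,t}\text{-GNN}$.
3. $\text{Avg-GNN}\cap\mathrm{RML}=\mathrm{SRML}$.
4. $\text{Avg-GNN}\cap\mathrm{MSO}=\mathrm{AFML}$.

All four equalities therefore also hold for $\mathrm{Mean}^{c,t}$-GNNs, and the last three hold for rational simple ones.

Each of the four modal logics is plainly contained in its background logic. We begin with the translation to GNNs.

**Theorem 2.** *Every SML formula is expressible by a $\mathrm{Mean}^{c,t}$-GNN. For linear formulas, the GNN can be chosen simple and rational.*

The proof, in Appendix A, represents a closed formula by a nonnegative feature that vanishes exactly where the formula holds. By compactness, exclusive formulas are separated by a uniform gap. A continuous function can then turn them into exact bits, whose means are the required fractions.

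For the converse, a standard automaton construction, also in Appendix A, first removes the set quantifiers.

**Lemma 1.** *Every property in $\text{Avg-GNN}\cap\mathrm{MSO}^\#$ is definable in CML. For PMSO, Presburger predicates suffice, and for MSO, GML suffices.*

Now fix an Avg-GNN with $L$ layers. For a weighted tree $T$, let $g(T)=(x^0,\dots,x^L)\in\mathbb R^D$ be the values at its root. Call a set $Z$ of ordinary trees *$g$-closed* if $Z=\{T:g(T)\in C\}$ for some closed $C\subseteq\mathbb R^D$. We may then take $C=\overline{g(Z)}$.

Finite unions and intersections of $g$-closed sets are $g$-closed. Depending on the kind of threshold, either the accepted trees or the rejected trees form a $g$-closed set.

Suppose that the root has label set $a$ and that the $g$-values of its children have distribution $\mu$. The successive means at the root, and its resulting $g$-value, have the form
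$$z_\ell(\mu)=\int h_\ell\big(z_1(\mu),\dots,z_{\ell-1}(\mu),y\big)\,d\mu(y),\qquad \Phi_a(\mu)=F\big(z_1(\mu),\dots,z_L(\mu)\big),\tag{1}$$
with continuous maps $h_\ell$ and $F$ that depend on $a$. These equations make sense for every probability measure $\mu$ on $\mathbb R^D$. The values are continuous in the positions and weights of any fixed number of atoms.

For the next two lemmas, fix $a$ and a $g$-closed set $Z$. Suppose that all trees are partitioned into nonempty sets $t_1,\dots,t_m$, called *types*, such that membership in $Z$ depends only on the root labels and the number of children of each type.

The *ratio vector* of a tree with at least one child lists the fractions of children of each type. Duplicating all children equally often preserves $g$. Hence there is a set $R_a\subseteq\Delta_m\cap\mathbb Q^m$ such that a tree with root labels $a$ and at least one child is in $Z$ if and only if its ratio vector is in $R_a$.

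Put $Y_i=\overline{g(t_i)}$. We say that $i$ and $j$ *touch* if $Y_i\cap Y_j\ne\emptyset$. The *blocks* of $I\subseteq[m]$ are the connected components of $I$ under touching. The central lemma says that membership in $Z$ cannot constrain how mass is divided within a block.

**Lemma 2.** *The set $R_a$ is closed in $\Delta_m\cap\mathbb Q^m$. Moreover, let $p\in R_a$ have support $I$, and let $q\in\Delta_m\cap\mathbb Q^m$ satisfy $q(J)=p(J)$ for all blocks $J$ of $I$. Then $q\in R_a$.*

*Proof.* Let $C=\overline{g(Z)}$. For a real vector $p\in\Delta_m$, let $\mathcal M_p$ be the set of measures $\sum_ip_i\nu_i$, where each $\nu_i$ is a probability measure on $Y_i$. Call $p$ *safe* if $\Phi_a(\mathcal M_p)\subseteq C$. By continuity, the safe vectors form a closed set.

Call $\nu_i$ *realizable* if it has rational weights and atoms in $g(t_i)$. If $p$ is rational and all $\nu_i$ are realizable, then $\sum_ip_i\nu_i$ is the distribution of $g$ over the children of a tree with ratio vector $p$. Every probability measure on $Y_i$ can be approximated by realizable ones. Thus a rational vector is safe if and only if it is in $R_a$. This proves the first assertion.

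**Claim.** Let $p$ be safe with support $I$. Let $e\in\mathbb R^m$ vanish outside $I$ and satisfy $e(J)=0$ for all blocks $J$ of $I$. Then there is an $\varepsilon>0$ such that every rational vector $p+se$ with $|s|<\varepsilon$ is in $R_a$.

The claim implies the lemma. Take the largest $s\in[0,1]$ for which $p+s(q-p)$ is safe. If $s<1$, this vector has support $I$, and the claim provides a larger safe value of $s$. Hence $q$ is safe.

To prove the claim, let $\mathcal V$ be the vector space of signed measures spanned by the *generators* $\delta_y-\delta_{y'}$, where $y,y'\in Y_i$ for some $i\in I$. For a probability measure $\mu$ and $\ell\in[L]$, define a linear map on signed measures by
$$H_\ell^\mu(\lambda)=\Big(\int h_k\big(z_1(\mu),\dots,z_{k-1}(\mu),y\big)\,d\lambda(y)\Big)_{k\le\ell}.$$
It depends on $\mu$ only through $z_1(\mu),\dots,z_{\ell-1}(\mu)$. For probability measures $\mu,\mu'$, induction on $k$ in (1) gives
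$$H_\ell^\mu(\mu')=H_\ell^\mu(\mu)\quad\Longrightarrow\quad z_k(\mu')=z_k(\mu)\text{ for all }k\le\ell.\tag{2}$$

Choose $\mu^*\in\mathcal M_p$ that maximizes the bounded integer $\sum_\ell\dim H_\ell^{\mu^*}(\mathcal V)$. For each $\ell$, choose a set $B_\ell$ of generators that $H_\ell^{\mu^*}$ maps bijectively to a basis of $H_\ell^{\mu^*}(\mathcal V)$.

Linear independence survives small perturbations. We may therefore move the atoms of $\mu^*$ and of these generators slightly, into the respective sets $g(t_i)$. We may also give the atoms of the generators small positive mass and round the weights within each type. This yields $\mu_0=\sum_{i\in I}p_i\nu_i$ and new sets $B_\ell$ of the same sizes such that

- all $\nu_i$ are realizable;
- each element of $B_\ell$ has both its atoms in the support of a single $\nu_i$;
- the vectors $H_\ell^{\mu_0}(b)$ for $b\in B_\ell$ are linearly independent.

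Let $\mathcal U$ be the finite-dimensional span of all $B_\ell$. For small $u\in\mathcal U$, we have $\mu_0+u\in\mathcal M_p$, and independence persists. By the maximality of $\mu^*$,
$$\big(H_\ell^{\mu_0+u}(b)\big)_{b\in B_\ell}\text{ is a basis of }H_\ell^{\mu_0+u}(\mathcal V)\quad\text{for all }\ell\text{ and all small }u\in\mathcal U.\tag{3}$$

If $i,j\in I$ touch in a point $y$, then $\nu_i-\nu_j=(\nu_i-\delta_y)+(\delta_y-\nu_j)\in\mathcal V$. Since $e$ has sum zero on each block, $\lambda=\sum_{i\in I}e_i\nu_i$ is in $\mathcal V$. Put $\mu_s=\mu_0+s\lambda$, a probability measure for small $|s|$.

By induction on $\ell$, we find $u_\ell(s)\in\mathcal U$, defined for small $|s|$ and tending to $0$ with $s$, such that $z_1,\dots,z_\ell$ agree on $\mu_s$ and $\mu_0+u_\ell(s)$. Start with $u_0(s)=0$. Given $u_{\ell-1}(s)$, we have
$$H:=H_\ell^{\mu_s}=H_\ell^{\mu_0+u_{\ell-1}(s)}.$$
By (3), we can write $H(\lambda)=\sum_{b\in B_\ell}c_b(s)H(b)$. As $s\to0$, the vector $H(\lambda)$ converges, and the vectors $H(b)$ converge to independent vectors. So the coefficients $c_b(s)$ stay bounded. Set $u_\ell(s)=s\sum_bc_b(s)\,b$. Then $H(\mu_0+u_\ell(s))=H(\mu_s)$, and (2) completes the induction.

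Since $p$ is safe, $\Phi_a(\mu_s)=\Phi_a(\mu_0+u_L(s))\in C$ for small $|s|$. If $p+se$ is rational, then $\mu_s=\sum_{i\in I}(p_i+se_i)\nu_i$ comes from a tree with ratio vector $p+se$. That tree is in $Z$, so $p+se\in R_a$. ∎

As an example, consider $\Diamond^{>1/2}\Diamond^{>1/2}P$, with the types $\Diamond^{>1/2}P$ and its complement. These touch for every $g$, since the fraction of $P$-successors can approach $1/2$ from above. Both the formula and its negation admit a ratio vector of full support, and neither admits all ratio vectors. By Lemma 2, neither is $g$-closed, so no Avg-GNN expresses the formula.

In contrast, take $\vartheta_1=\Diamond\top\wedge\Diamond^{\ge0.51}P$ and $\vartheta_2=\Diamond^{\ge0.51}\neg P$. Then $\Box(\vartheta_1\vee\vartheta_2)\wedge\Diamond^{\ge1/2}\vartheta_1$ is expressible by Theorem 2.

Types need not be $g$-closed, so an induction on modal depth requires one more step. Put $t_I=\bigcup_{i\in I}t_i$, and call $I$ *closed* if $t_I$ is $g$-closed. The *hull* of $I$ is its least closed superset.

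**Lemma 3.** *Every block of a closed set is closed. Moreover, let $p\in R_a$ and let $I$ be the hull of its support. Then some $p'\in R_a$ has support exactly $I$ and satisfies $p'(J)=p(J)$ for all blocks $J$ of $I$.*

*Proof.* If $J$ is a block of a closed set $I$, then $t_J=\{T\in t_I:g(T)\in\bigcup_{j\in J}Y_j\}$, which is $g$-closed.

For the second assertion, take a tree in $Z$ with root labels $a$, ratio vector $p$, and more than $m$ children of each occurring type. Consider a child of type $i$. The trees that can replace this child without leaving $Z$ form a union of types. By (1), they also form a $g$-closed set. So the child can be replaced by one of any type in the hull of $\{i\}$.

By the first assertion, this hull lies in the block of $I$ that contains $i$. Also, $I$ is the union of these hulls. Make one replacement for each $i$ in the support of $p$ and each $j$ in the hull of $\{i\}$. The resulting ratio vector is as required. ∎

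We can now build the formula.

**Theorem 3.** *Every $g$-closed set $Z$ that is definable in CML is definable by a closed SML formula. If $Z$ is definable in CML with Presburger predicates, in RML, or in GML, then there is such a closed formula in linear SML, SRML, or AFML, respectively.*

*Proof.* By induction on the modal depth of a CML definition of $Z$, we construct a closed formula $\varphi_Z$ such that

(i) every tree in $Z$ satisfies $\varphi_Z$;

(ii) every weighted tree $T$ that satisfies $\varphi_Z$ has $g(T)\in\overline{g(Z)}$.

Since $Z$ is $g$-closed, $\varphi_Z$ then defines $Z$. At depth $0$, take the negation normal form of the definition. Condition (ii) follows by approximating weights with rationals.

At positive depth, let the types be the classes of trees that agree on all arguments of the outermost modalities. Every $t_I$ then has a definition of smaller depth. For $a\subseteq\Pi$ and a nonempty closed set $I$ with blocks $J_1,\dots,J_n$, put
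$$W_{a,I}=\{(p(J_1),\dots,p(J_n)):p\in R_a\text{ has support }I\},\qquad K_{a,I}=\overline{W_{a,I}}.$$
By Lemma 3 and induction, there are formulas $\varphi_1,\dots,\varphi_n$ for $t_{J_1},\dots,t_{J_n}$. They are exclusive by (ii), because the sets $\overline{g(t_{J_j})}=\bigcup_{i\in J_j}Y_i$ are pairwise disjoint.

Let $\varphi_Z$ be the disjunction of all formulas $\chi_a\wedge\nabla_{K_{a,I}}(\varphi_1,\dots,\varphi_n)$, together with $\chi_a\wedge\Box\bot$ for each $a$ such that the one-vertex tree with labels $a$ is in $Z$. Condition (i) follows from Lemma 3.

For (ii), the one-vertex case is immediate, so let $T$ satisfy the disjunct for $a$ and $I$. By induction, the distribution of $g$ over its children is $\sum_jw_j\mu_j$, where $w\in K_{a,I}$ and $\mu_j$ is a probability measure on $\overline{g(t_{J_j})}$. Approximate $w$ by elements of $W_{a,I}$, and each $\mu_j$ by measures with rational weights on $g(t_{J_j})$. The resulting distributions come from ordinary trees, which are in $Z$ by Lemma 2. Their $g$-values tend to $g(T)$.

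For the fragments, it remains to determine the shape of $K_{a,I}$. This is done in Appendix A. ∎

Theorem 1 follows from Theorem 2, Lemma 1, and Theorem 3, the last applied to the accepted or the rejected trees.

Lemmas 2 and 3 also make the characterization effective. Appendix A uses them to compute, by linear programming, which unions of subformula types have closed definitions.

**Theorem 4.** *Given an RML formula with thresholds in binary, it is decidable in exponential time whether an Avg-GNN expresses it. The answer is the same for $\mathrm{Mean}^{c,t}$-GNNs and for rational simple ones.*

## 4 Recurrent Setting

A *recurrent* Avg-GNN iterates a single layer forever. It accepts $(G,v)$ if $(x_v^t)_i>c$ in some round $t$. This is the acceptance condition of Ahvonen et al. (2024) with an open half-space as the accepting set. We use only strict thresholds here. The terms *simple* and *rational* are defined as before, and in particular simple networks use plain mean aggregation.

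The logic $\mathrm{RML}^+$ is given by
$$\varphi::=P\mid\neg P\mid\Box\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond^{>r}\varphi.$$
An $\omega\text{-RML}^+$ formula is a countable disjunction of $\mathrm{RML}^+$ formulas.

**Theorem 5.**

1. *Recurrent Avg-GNNs, simple recurrent GNNs, and $\omega\text{-RML}^+$ have the same expressive power.*
2. *Rational simple recurrent GNNs express exactly the disjunctions of recursively enumerable sets of $\mathrm{RML}^+$ formulas.*

Thus recurrence removes the separation requirement. It also makes attention redundant for all properties.

The translation to logic uses that acceptance is stable under small changes of all fractions, and that such changes can be bounded in $\mathrm{RML}^+$.

For the converse, a network of fixed width must evaluate arbitrarily large formulas. We store truth values on a stack encoded in one real number. A continuous threshold test sometimes returns a value that is not a bit, which corrupts the stack. Each vertex detects this with an alarm register and then stops contributing to means. Since the formulas are positive, evaluation remains sound. Repeating it with ever sharper thresholds eventually avoids all alarms on any given graph. The proof is in Appendix B.

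## 5 Conclusion

We have determined which counting properties continuous averaging GNNs express, and have characterized their recurrent versions absolutely. An absolute characterization at constant depth remains open. The next result, proved in Appendix C, shows that it must go beyond $\mathrm{MSO}^\#$ and must treat mean and attention differently.

**Theorem 6.**

1. *Some rational simple $\mathrm{Mean}^{c,t}$-GNN expresses a property outside $\mathrm{MSO}^\#$.*
2. *Some GNN with one mean layer and one softmax attention layer expresses a property that no $\mathrm{Mean}^{c,t}$-GNN expresses.*

We also leave open the exact complexity of the problem in Theorem 4, and the analogues of Theorem 1 for undirected graphs and for global attention.

## A Proofs for Section 3

### Proof of Theorem 2

Let $\mathsf Mf$ be the mean of $f$ over the successors. A *feature* is a function of vertices obtained from the label indicators $1_P$ by continuous functions and $\mathsf M$. Any finite list of features can be computed by the layers of one $\mathrm{Mean}^{c,t}$-GNN.

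We first show that the joint range of finitely many features, over all weighted trees, is compact. Let $S_\ell$ be the range of $(x^0,\dots,x^\ell)$ for a GNN that computes them. The set $S_0$ is finite. The tuple $(x^0,\dots,x^{\ell+1})$ is a continuous function of $x^0$ and $\mathsf M(x^0,\dots,x^\ell)$. This pair ranges over exactly $S_0\times(\operatorname{conv}S_\ell\cup\{0\})$. In finite dimension, the convex hull of a compact set is compact. Hence all $S_\ell$ are compact.

For each closed formula $\varphi$, we define a feature $f_\varphi\ge0$ that vanishes on exactly the weighted trees satisfying $\varphi$. Put
$$f_P=1-1_P,\quad f_{\neg P}=1_P,\quad f_{\Box\bot}=\mathsf M1,\quad f_{\varphi\wedge\psi}=f_\varphi+f_\psi,\quad f_{\varphi\vee\psi}=\min(f_\varphi,f_\psi).$$

Let $\varphi=\nabla_K(\varphi_1,\dots,\varphi_m)$. By exclusiveness and compactness, there is a rational $\eta>0$ with $f_{\varphi_i}+f_{\varphi_j}\ge\eta$ for all $i\ne j$. Thus $b_i=\mathrm{ReLU}(1-f_{\varphi_i}/\eta)$ is $1$ where $\varphi_i$ holds and $0$ where some other $\varphi_j$ holds. Take a continuous $d_K:\mathbb R^m\to\mathbb R_{\ge0}$ with zero set $K$, and set
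$$f_\varphi=\mathsf M\big(\min_if_{\varphi_i}\big)+d_K(\mathsf Mb_1,\dots,\mathsf Mb_m).$$
At a leaf, $f_\varphi>0$ because $0\notin K$. Elsewhere, the first summand vanishes if and only if every successor satisfies some $\varphi_i$. In that case, the $\mathsf Mb_i$ are the exact fractions. So $f_\varphi$ is as required.

The test $f_\varphi>0$ expresses $\neg\varphi$, and the test $\mathrm{ReLU}(1-f_\varphi)\ge1$ expresses $\varphi$.

For a rational polytope with defining inequalities $c\cdot p\ge r$, take $d_K$ to be the sum of the terms $\mathrm{ReLU}(r-c\cdot p)$. For a union take the minimum, and for $K=\emptyset$ take $1$. Since $\min(x,y)=x-\mathrm{ReLU}(x-y)$, a linear formula needs only rational affine maps, ReLU, and $\mathsf M$. All stored values are nonnegative and can be copied through ReLU layers. This gives a rational simple GNN. ∎

### Proof of Lemma 1

Consider deterministic bottom-up tree automata with a finite state set $S$. The state of a vertex is an arbitrary function of its labels and of the vector in $\mathbb N^S$ that counts its children in each state.

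Treat first-order variables as singleton sets and free variables as additional labels. Atomic formulas of $\mathrm{MSO}^\#$ and the singleton condition are recognized by such automata. Boolean operations are handled by products and complementation.

For an existential set quantifier, use the subset construction. Suppose that, for each $A\subseteq S$, there are $n_A$ children whose set of reachable states is $A$. A state is reachable at the parent if and only if the transition function yields it for some value of the quantified label and some vector $(\sum_{A\ni s}n_{A,s})_{s\in S}$, where the $n_{A,s}\in\mathbb N$ satisfy $\sum_{s\in A}n_{A,s}=n_A$.

Thus every $\mathrm{MSO}^\#$ property of trees is recognized by an automaton. All these constructions preserve Presburger definability of the transitions.

By induction on $k$, "$\mathrm{Unr}^k(G,v)$ receives state $s$" is definable in CML, with the transition conditions as predicates. An Avg-GNN with $L$ layers is invariant under $\mathrm{Unr}^L$, so taking $k=L$ proves the first two assertions.

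For MSO, we use the known fact that MSO properties invariant under bounded-depth graded bisimulation are definable in GML. Every GNN has this invariance (Kuusisto and Lutz 2026, Theorems 1 and 5). ∎

### Proof of Theorem 3, continued

The sets $t_I$ are defined by Boolean combinations of subformulas, so the induction stays within each fragment.

We first describe $R_a$. For RML, it is defined on $\Delta_m\cap\mathbb Q^m$ by sign conditions on finitely many rational affine forms $c\cdot p-r$ with $c\in\{0,1\}^m$.

For Presburger predicates, eliminate quantifiers and evaluate at the count vector $Np$, where $N$ is large and makes all entries divisible by all moduli. Congruences become constants. An inequality $c\cdot Np\ge b$ becomes $c\cdot p>0$ if $b>0$, and $c\cdot p\ge0$ otherwise. So $R_a$ is again defined by sign conditions on rational affine forms. For GML, only conditions $p(J)>0$ remain.

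Fix $I$ with blocks $J_1,\dots,J_n$ and choose $i_j\in J_j$. Choose a rational vector $e$ that vanishes outside $I$, has sum zero on each block, and is positive on $I\setminus\{i_1,\dots,i_n\}$. For rational $w\in\Delta_n$ with positive entries, let $p^w$ put mass $w_j$ on $i_j$. By Lemma 2,
$$w\in W_{a,I}\iff p^w+\varepsilon e\in R_a\text{ for all small rational }\varepsilon>0.$$
For small $\varepsilon$, the sign of $c\cdot(p^w+\varepsilon e)-r$ is the sign of $\sum_jc_{i_j}w_j-r$, unless this number is zero. In that case it is the sign of $c\cdot e$, which does not depend on $w$.

Hence $W_{a,I}$ consists of the rational points in finitely many nonempty cells. Each cell is defined in $\Delta_n$ by $w_j>0$ for all $j$ and by fixing the signs of the forms $\sum_jc_{i_j}w_j-r$. Rational points are dense in each cell, and its closure is obtained by weakening the strict inequalities. So $K_{a,I}$ is a finite union of rational polytopes.

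For RML, each polytope is defined by constraints $w(A)\ge r$, since $w(A)\le r$ is equivalent to $w([n]\setminus A)\ge1-r$. Thus $\nabla_{K_{a,I}}(\varphi_1,\dots,\varphi_n)$ is equivalent to the conjunction of $\Diamond\top\wedge\Box\bigvee_j\varphi_j$ with a positive Boolean combination of formulas
$$\Box(\vartheta_1\vee\vartheta_2)\wedge\Diamond^{\ge r}\vartheta_1,\qquad \vartheta_1=\bigvee_{j\in A}\varphi_j,\quad\vartheta_2=\bigvee_{j\notin A}\varphi_j.$$
This is a closed SRML formula.

For GML, $K_{a,I}$ is empty or equal to $\Delta_n$. We obtain $\bot$ or $\Diamond\top\wedge\Box\bigvee_j\varphi_j$, which are in AFML. ∎

### Proof of Theorem 4

Let $\psi$ be the input, over the labels that occur in it. A *$k$-type* is a class of trees that agree on all subformulas of $\psi$ of depth at most $k$ and, if $k\ge1$, on $\Box\bot$. There are at most $2^{|\psi|+1}$ of them.

Let $t_1,\dots,t_m$ be the $k$-types. A non-leaf $(k+1)$-type $\tau$ is specified by a label set and a convex set $D_\tau\subseteq\Delta_m$ of ratio vectors. This set is given by at most $|\psi|$ strict or weak rational inequalities. All types can therefore be listed, level by level, by linear programming.

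Call a set of trees *good* if it has a closed linear SML definition. By Theorems 2 and 3, $\psi$ is expressible if and only if $\psi$ or $\neg\psi$ is good.

Good sets are closed under finite unions and intersections. So the good unions of $k$-types are the upward closed sets of a preorder on the $k$-types. For $k=0$, this preorder is equality. We show how to pass from $k$ to $k+1$.

For a non-leaf $(k+1)$-type $\tau$ with label set $a$, let $I$ be the upward closure of the union of the supports of vectors in $D_\tau$. Let $J_1,\dots,J_n$ be the connected components of $I$ under comparability. Each $t_{J_j}$ is good, say defined by $\varphi_j$, and these formulas are exclusive. Let $K$ be the image of $\overline{D_\tau}$ under $p\mapsto(p(J_j))_j$. It is a rational polytope.

Let $\tau^*$ be the set defined by $\chi_a\wedge\nabla_K(\varphi_1,\dots,\varphi_n)$. For leaf types, put $\tau^*=\tau$. In both cases, $\tau^*$ is good and contains $\tau$.

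**Claim.** A union $Z$ of $(k+1)$-types is good if and only if $\tau^*\subseteq Z$ for every type $\tau\subseteq Z$.

If the condition holds, then $Z$ is the union of the good sets $\tau^*$.

Conversely, let $Z$ be good. By the proof of Theorem 2, it is $g$-closed for some $g$. Let $\tau\subseteq Z$ be a non-leaf type, and let $p\in D_\tau$ be rational with maximal support. By convexity, such $p$ are dense in $D_\tau$.

Let $I'$ be the hull of the support of $p$ with respect to $g$. By Lemma 3 and Theorem 3, $I'$ and its blocks define good sets and are thus upward closed. Hence $I\subseteq I'$, and each $J_j$ lies in one block of $I'$. By Lemmas 3 and 2, $R_a$ contains every rational $q\in\Delta_m$ with $q(J_j)=p(J_j)$ for all $j$.

Every ratio vector of a tree in $\tau^*$ is a limit of such vectors $q$, for varying $p$. Since $R_a$ is closed among rational vectors, $\tau^*\subseteq Z$. This proves the claim.

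The preorder on $(k+1)$-types is therefore the reflexive transitive closure of the relation $\tau^*\cap\tau'\ne\emptyset$. For non-leaf types with the same labels, this relation asks for $p\in\overline{D_\tau}$ and $q\in D_{\tau'}$ with $p(J_j)=q(J_j)$ for all $j$. Altogether we solve exponentially many linear programs of exponential size. ∎

## B Proofs for Section 4

### From recurrent GNNs to logic

Let $g_t=(x^0,\dots,x^t)$.

**Claim.** For all $t$, $(G,v)$ and $\varepsilon>0$, some $\mathrm{RML}^+$ formula holds at $(G,v)$ and forces $g_t$ to be within $\varepsilon$ of $g_t(G,v)$.

Let $a$ be the label set of $v$. For $t=0$ take $\chi_a$, and if $v$ is a leaf take $\chi_a\wedge\Box\bot$. Otherwise, let $y_1,\dots,y_m$ be the distinct values of $g_{t-1}$ at the successors, occurring with fractions $p_1,\dots,p_m$. Let $\eta>0$ be rational, smaller than every $p_i$ and than half the distance between any two $y_i$.

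By induction and finite disjunction, there are formulas $\psi_i$ that hold at the successors with value $y_i$ and force $g_{t-1}$ to be within $\eta$ of $y_i$. No vertex satisfies two of them. The formula
$$\chi_a\wedge\bigwedge_i\Diamond^{>p_i-\eta}\psi_i$$
holds at $(G,v)$. In each of its models, the fraction of $\psi_i$-successors is within $m\eta$ of $p_i$, and the fraction of remaining successors is below $m\eta$.

The values in the first $t$ rounds are bounded across all graphs, and $\mathrm{MSG}$ and $\mathrm{COM}$ are uniformly continuous on bounded sets. So the deviations in $x^1,\dots,x^t$ tend to $0$ with $\eta$, uniformly over all models. This proves the claim.

If $(G,v)$ is accepted in round $t$, the claim gives a formula that holds at $(G,v)$ and has only accepted models. The disjunction over all accepted pointed graphs is equivalent to the GNN.

For a rational simple GNN, the values $g_t(G,v)$ and Lipschitz constants are computable. Hence a suitable $\eta$ is computable from $\varepsilon$, and the set of disjuncts is recursively enumerable. ∎

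### From logic to recurrent GNNs

Let $\operatorname{clip}(x)=\min(1,\max(0,x))$. We first describe a program that all vertices execute synchronously. Each vertex has a fixed number of registers with values in $[0,1]$, some of which hold its labels. The finitely many instructions are
$$x\gets\mathsf My\qquad\text{and}\qquad x\gets\operatorname{clip}(\alpha y+\beta y'+\gamma),\quad \alpha,\beta,\gamma\in\{0,\pm\tfrac14,\pm\tfrac12,\pm1,\pm2,\pm4\}.$$
With a fixed number of auxiliary registers, sequences of instructions compute minima, maxima, all dyadic constants in $[0,1]$, and $\operatorname{clip}(2^ny)$ for every $n$.

Following Siegelmann and Sontag (1995), one register $s$ holds a stack of bits:

- pushing $d$ is $s\gets s/4+d/2+1/4$;
- the top bit is $d=\operatorname{clip}(4s-2)$;
- popping it is $s\gets\operatorname{clip}(4s-2d-1)$.

The program has one *stage* for each pair $(\varphi,n)$, where $\varphi$ is a disjunct and $n\ge1$. A stage resets $s$ and an alarm register $b$ to $0$. It then evaluates $\varphi$ on the stack in postfix order. Literals are read from the labels, $\Box\bot$ is $1-\mathsf M1$, and $\wedge$ and $\vee$ are minimum and maximum.

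For $\Diamond^{>r}\psi$, let $r_n=\lceil2^nr\rceil/2^n$. Pop the value $d$ of $\psi$ and compute
$$y=\mathsf M\min(d,1-b),\qquad \rho_j=\operatorname{clip}\big(2^n(y-r_n)-j\big)\quad(j=0,1,2).$$
Push $\rho_1$ and set $b\gets\max\big(b,\min(\rho_0,1-\rho_2)\big)$.

At the end of the stage, write $\min(d,1-b)$ to an output register, where $d$ is the top value. A vertex is accepted if its output is ever positive.

*Soundness.* We maintain the following invariant: at a vertex with $b<1$, the stack correctly encodes one bit for each pending subformula, and that bit is $1$ only if the subformula holds.

The alarm never decreases within a stage, so only the diamond step needs checking. A successor that violates $\psi$ has $b=1$ or $d=0$, and contributes $0$ to $y$. Hence $y$ is at most the true fraction of $\psi$-successors. If $0<\rho_1<1$, then $\rho_0=1$ and $\rho_2=0$, so $b$ becomes $1$. If $\rho_1=1$, then $y>r$ and the diamond holds. This proves the invariant. A positive output therefore implies $\varphi$.

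*Completeness.* Fix $G$ and $\varphi$. Choose $n$ so large that, for every threshold $r$ in $\varphi$, the interval $(r,r+4\cdot2^{-n}]$ contains no fraction whose denominator is at most the size of $G$.

Inductively, throughout stage $(\varphi,n)$ all alarms are $0$ and all bits are exact. Indeed, $y$ is then the true fraction, so the three values $\rho_j$ are all $0$ if $y\le r$ and all $1$ otherwise. Every vertex that satisfies $\varphi$ thus outputs $1$.

*Implementation.* Siegelmann and Sontag (1995) simulate any multi-stack machine, step by step with constant delay, by a recurrent network with activation $\operatorname{clip}$ and rational weights. The control states are represented by Boolean units. The simulation also works when one stack initially holds an infinite word, which enters as a real parameter (Siegelmann and Sontag 1994).

Apply this to a machine that emits our instruction sequence. In general, it reads the sequence from an infinite stack. If the disjuncts are recursively enumerable, it computes the sequence, and all parameters are rational. We obtain a controller with Boolean units $e_1,\dots,e_N$, one for each instruction. At most one is active in each round, and they become active in the order of the program. Every vertex runs a copy of the controller. Let instruction $0$ do nothing, and put $e_0=1-\sum_{j\ge1}e_j$.

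Instruction $j$ maps the register vector $z$ to $\operatorname{clip}(A_j(z,\mathsf Mz))$, where $A_j$ is a rational affine map. The GNN stores vectors $w_0,\dots,w_N$ that represent $z=\sum_jw_j$, with the labels initially in $w_0$. It updates them componentwise by
$$w_j\gets\operatorname{clip}\big(A_j(z,\mathsf Mz)-12(1-e_j)\big).$$
The entries of $A_j(z,\mathsf Mz)$ are at most $12$. So the selected vector receives the result of its instruction, and all others become $0$.

Finally, $\operatorname{clip}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. Store both terms and absorb their difference into the affine map of the next round. Add a unit that copies the output register, and test it against $0$. The result is a simple recurrent GNN, which completes the proof of Theorem 5. ∎

## C Proof of Theorem 6

For rational $r\in[0,1]$, let $S_r$ be a tree of height one with an unlabeled root and a fraction $r$ of leaves labeled $P$.

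**Point 1.** Consider the property $\mathsf M\mathsf M1_P\ge1/2$. If it were definable in $\mathrm{MSO}^\#$, it would be definable in CML by Lemma 1. There would then be $r<r'$ such that $S_r$ and $S_{r'}$ agree on all subformulas of the definition. But a root with children $S_{r'}$ and $S_{1-r'}$ has the property, while a root with children $S_r$ and $S_{1-r'}$ does not.

**Point 2.** The first layer computes $r_v=\mathsf M1_P$ at each vertex $v$. The second applies softmax attention with scores $r_vr_u$ and values $r_u$, and accepts if the result exceeds $1/2$. The property is thus
$$\sum_{u\in\mathcal N(v)}(r_u-\tfrac12)\,e^{r_vr_u}>0.$$
Suppose that a $\mathrm{Mean}^{c,t}$-GNN expresses it, and let $g$ with values in $\mathbb R^D$ be as in Section 3. At an unlabeled root, its output is a continuous function of the mean of $g$ over the children.

Choose distinct rationals $r_1,\dots,r_{D+2}\in[0,1]\setminus\{1/2\}$, with at least one on each side of $1/2$. There is a real vector $\lambda\ne0$ with $\sum_j\lambda_j=0$ and $\sum_j\lambda_jg(S_{r_j})=0$. Put
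$$\alpha_\theta(p)=\sum_jp_j(r_j-\tfrac12)\,e^{\theta r_j}.$$
The functions $\theta\mapsto e^{\theta r_j}$ are linearly independent, so $\alpha_\theta(\lambda)\ne0$ for some rational $\theta\in(0,1)$. Fix this $\theta$.

For $p$ in the relative interior of $\Delta_{D+2}$, consider an unlabeled root with the following children. It gives weight $(1-\theta)p_j$ to $S_{r_j}$, and weight $\theta$ to a copy of $S_{1/2}$ whose root is labeled $P$. For rational $p$, the corresponding ordinary tree has the property if and only if $\alpha_\theta(p)>0$.

The output of the GNN is continuous in $p$ and invariant under translation along $\lambda$. One of the two outcomes of its threshold test defines a closed set of vectors $p$. This set contains all rational points on one open side of the hyperplane $\alpha_\theta=0$, and hence that whole side.

The hyperplane meets the interior of the simplex, and $\lambda$ is transverse to it. By translation, the same outcome occurs on a nonempty open set on the other side. That set contains a rational point, which is misclassified. ∎
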